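# Minimax Rates for Learning Context Effects of Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The context dependent random utility model (CDM) describes how the appeal of an item changes with the other items on offer. Its known error bound scales with all $n^2$ parameters of the model, even when the context effects have low rank, and has no matching lower bound. We show that, for any distribution of choice sets, rank-$r$ maximum likelihood obeys this bound with $nr$ in place of $n^2$ and with no logarithmic factor. When choice sets are uniform given their size $k$, we determine the minimax squared error for every rank, size distribution and sample size $m$. For parameters bounded by $B$ it is

$$\min\Big\{B^2n^2,\ \frac{n^4r}{m\,\mathbb E[(k-2)(n-k)]}+\frac{n^3\,\mathbb E[k^2]}{m\operatorname{Var}(k)}\Big\},$$

up to constants that depend only on a bound for $B$ times the largest set size. A polynomial-time estimator attains this rate without knowing the rank. We also find the best rate achievable when the analyst may select the sets adaptively.

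## 1 Introduction

Forecasts of demand, travel and clicks rest on models of how people choose from a set of alternatives. The multinomial logit gives each item a single utility, so it cannot express that one item makes another look better or worse. The CDM of Seshadri, Peysakhovich and Ugander (2019) captures such effects with one parameter per ordered pair of items. In practice these parameters are fitted in factorized form, and in those authors' experiments low-rank fits predict better than full-rank ones.

The theory does not yet explain this. For $m$ choices among $n$ items, the convergence theorem of Seshadri et al. (2019, Theorem 3) bounds the squared error of maximum likelihood by a multiple of $n^2/(m\lambda_2(L))$, where $L$ is a matrix built from the choice sets. The bound ignores the rank, and it is infinite until the observed sets identify the full-rank model. That paper leaves two questions open: whether low rank improves the rate, and whether a lower bound matches it.

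We first improve the theorem for every design. The factor $n^2$ becomes $nr$, the exponential factor in the constant is replaced by its square root, and $L$ is replaced by its expectation. The last change makes the bound informative far below $n^2$ observations.

We then determine the minimax risk for all designs that treat the items symmetrically. The risk has two terms. One grows with the rank and is governed by how many items are inside and outside a typical set. The other does not depend on the rank and is governed by how much the set sizes vary. A bound based on one eigenvalue cannot separate the two, and can lose a factor of $n$ even at full rank. We give an efficient estimator that attains both terms.

### 1.1 Related Work

The theorem of Seshadri et al. (2019) extends the analysis of the multinomial logit by Shah et al. (2016). Seshadri, Ragain and Ugander (2020) add a tail bound for the full-rank CDM and apply it to rankings. They also leave the factorized case open.

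The closest low-rank result is due to Ko and Li (2023), for the related Halo model of Maragheh et al. (2018). They assume that assortments contain each item with probability bounded away from zero and one. With order $nr\log n$ observations, they show that some local maximizer of a penalized likelihood has vanishing average entrywise error. They also give an Assouad-type lower bound, but no matching rate. For low-rank matrices of user–item utilities without context effects, Negahban et al. (2018) obtain rates that are optimal up to logarithms. Spokoiny (2024) and Li and Xu (2026) bound the error of unstructured likelihood estimators through the inverse Fisher information, once the sample is large enough. Our rates hold at all sample sizes.

Several of our tools are borrowed. Theorem 1 combines the sign-pattern count of Warren (1968), applied to low-rank matrices by Srebro et al. (2004), with the packing argument of Dudley (1978). It also uses the curvature bound of Bach (2010) and the offset symmetrization of Liang et al. (2015). Our penalty is based on decoupling by random partitions (Bourgain and Tzafriri, 1987). Its analysis uses the light and heavy pairs of Friedman et al. (1989) together with Grothendieck's inequality, which Guédon and Vershynin (2016) applied to sparse random matrices. Our second stage is a method of simulated moments (McFadden, 1989).

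## 2 Modeling Context Effects

### 2.1 CDMs of Bounded Rank

Let $\mathcal X$ be a set of $n\ge4$ items. A CDM has parameters $u=(u_{xz})_{x\ne z}$ and selects $x$ from $C\subseteq\mathcal X$ with probability

$$P_u(x\mid C)=\frac{\exp f^u_x(C)}{\sum_{y\in C}\exp f^u_y(C)},\qquad f^u_x(C)=\sum_{z\in C\setminus x}u_{xz}.$$

We regard $u$ as a matrix with zero diagonal when convenient. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries, and $\|\cdot\|_*$ the nuclear norm. Adding a constant to all $u_{xz}$ changes no probability, so, as in Seshadri et al. (2019), we work in

$$\mathcal U_B=\{u:\ \|u\|_\infty\le B,\ \mathbf 1^Tu=0\}.$$

For $1\le r\le n$, let $\mathcal U_{B,r}$ be the closure of the set of $u\in\mathcal U_B$ of the form $u_{xz}=t_x^Tc_z+\text{const}$ with $t_x,c_z\in\mathbb R^r$. Thus $\mathcal U_{B,n}=\mathcal U_B$. We assume nothing about the incoherence of the factors or about the unused products $t_x^Tc_x$.

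### 2.2 Designs

The data are independent pairs $(C_j,y_j)$, $j\le m$, with $|C_j|\le K$ and $y_j\sim P_{u^\star}(\cdot\mid C_j)$. The sets may be fixed or random. Write $\ell(u)=-\sum_j\log P_u(y_j\mid C_j)$.

Let $\operatorname{Var}_C(v)$ be the variance of $f^v_x(C)$ when $x$ is uniform on $C$. The matrix $L$ of Seshadri et al. and the Fisher information $I$ are given by

$$v^TLv=\frac1m\sum_j|C_j|\operatorname{Var}_{C_j}(v),\qquad I(v)=\frac1m\sum_j\mathbb E\operatorname{Var}\big(f^v_{y_j}(C_j)\mid C_j\big).$$

We write $\lambda_2(L)$ for the smallest eigenvalue of $L$ on $\mathbf 1^\perp$. Put $\kappa=e^{2B(K-1)}$. For $u\in\mathcal U_B$ we have $\kappa^{-1}\le|C|P_u(x\mid C)\le\kappa$. Since a variance is a minimum of mean squares, it follows that

$$\kappa^{-1}\operatorname{Var}_C(v)\le\operatorname{Var}_{x\sim P_u(\cdot\mid C)}f^v_x(C)\le\kappa\operatorname{Var}_C(v).\tag{1}$$

A design is *exchangeable* if the sets are i.i.d. and uniform given their size $k\in\{2,\dots,K\}$. The law of $k$ is arbitrary. We write

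$$\bar k=\mathbb Ek,\qquad s^2=\mathbb Ek^2,\qquad V=\operatorname{Var}(k),\qquad\Gamma=\mathbb E[(k-2)(n-k)].$$

Fix $B_0\ge BK$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $B_0$.

## 3 Estimation at Every Rank

### 3.1 A Guarantee for Every Design

With its constant written out, the bound of Seshadri et al. (2019) is of order $K^2\kappa^2n^2/(m\lambda_2(L))$. Our first result strengthens it.

**Theorem 1.** *Let $u^\star\in\mathcal U_{B,r}$, and let $\hat u_{\rm MLE}$ minimize $\ell$ over $\mathcal U_{B,r}$. There is an absolute constant $c$ such that, for every design and every $m$,*

$$\mathbb E\,I(\hat u_{\rm MLE}-u^\star)\le c(1+BK)^2\frac{nr}m,\qquad \mathbb E\|\hat u_{\rm MLE}-u^\star\|^2\le c(1+BK)^2K\kappa\,\frac{nr}{m\,\lambda_2(\mathbb EL)}.$$

Appendix B.1 contains the proof. For fixed sets $\mathbb EL=L$. For random sets, concavity gives $\lambda_2(\mathbb EL)\ge\mathbb E\lambda_2(L)$. The difference matters: $L$ has rank at most $m(K-1)$, so $\lambda_2(L)=0$ whenever $m(K-1)<n^2-n-1$.

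### 3.2 Minimax Rates

Every $v$ with $\mathbf 1^Tv=0$ can be written uniquely as

$$v_{xz}=a_x+b_z+w_{xz},$$

where $a$ and $b$ sum to zero and every row and column of $w=w(v)$ sums to zero. Indeed, the row sums of $v$ must equal $(n-1)a-b$, and the column sums $(n-1)b-a$. Solving these equations gives $\|a\|_\infty,\|b\|_\infty\le2\|v\|_\infty$, and so $\|w\|_\infty\le5\|v\|_\infty$. The parts $w$ and $v-w$ are orthogonal, and

$$(n-2)(\|a\|^2+\|b\|^2)\le\|v-w\|^2\le n(\|a\|^2+\|b\|^2).\tag{2}$$

We call $w$ the *interaction*, and write $w^+$ and $w^-$ for its symmetric and antisymmetric parts. This is the classical decomposition of functions on ordered pairs (Diaconis, 1988). It shows exactly what sets of a given size reveal.

**Lemma 1.** *Let $Q_k(v)=\mathbb E\operatorname{Var}_C(v)$ for a uniform set $C$ of size $k$, and let $g_k=(k-1)a-b$. Then*

$$Q_k(v)=\frac{k-1}{k(n-1)}\|g_k\|^2+\frac{(k-1)(k-2)(n-k)}{kn(n-2)(n-3)}\|w^+\|^2+\frac{(k-1)(n-k)}{n(n-1)(n-2)}\|w^-\|^2.$$

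The proof is in Appendix A.1. We can now state the main result, with the convention $1/0=\infty$.

**Theorem 2.** *For every exchangeable design, every $1\le r\le n$ and every $m\ge1$,*

$$\inf_{\hat u}\sup_{u^\star\in\mathcal U_{B,r}}\mathbb E\|\hat u-u^\star\|^2\ \asymp\ \min\Big\{B^2n^2,\ \frac{n^4r}{m\Gamma}+\frac{n^3s^2}{mV}\Big\}.$$

*The rate is attained by a randomized polynomial-time estimator that uses $B$, $B_0$ and the law of $k$, but not $r$.*

The upper bound is proved in Appendices B.2 and B.3, and the lower bound in Appendix C. The risk tends to zero exactly when $V>0$ and $\Gamma>0$. This means that two sizes occur and that some size is neither $2$ nor $n$, which is the identifiability condition of Seshadri et al. (2019, Theorem 1). Theorem 2 prices each half of that condition.

**Corollary 1.** *For exchangeable designs, maximum likelihood is minimax optimal up to constants if $r\lesssim1$ or $s^2/V\lesssim n/\Gamma$.*

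*Proof.* We have $\mathbb E\|g_k\|^2=\|(\bar k-1)a-b\|^2+V\|a\|^2\gtrsim(V/s^2)(\|a\|^2+\|b\|^2)$. By Lemma 1, (1) and (2),

$$I(v)\gtrsim\min\{\Gamma/n^3,\ V/(s^2n^2)\}\,\|v\|^2.$$

Theorem 1 therefore bounds the risk by a multiple of $n^4r/(m\Gamma)+n^3rs^2/(mV)$. The risk is also at most $4B^2n^2$. ∎

In particular, for any fixed law with at least two sizes, maximum likelihood has the optimal dependence on $n$, $r$ and $m$.

### 3.3 An Optimal Estimator

If $V=0$ or $\Gamma=0$, output zero. Otherwise proceed in two stages.

**Stage 1: the interaction.** The nuclear norm of $w$ is a poor penalty, because deleting the diagonal destroys low rank. We penalize blocks that avoid the diagonal instead.

Label the items by distinct nonzero vectors of a vector space over $\mathbb F_2$ with at most $2n$ elements. For each $\xi$ in that space let $S_\xi=\{x:\langle\xi,x\rangle=1\}$. Every ordered pair of distinct items lies in $S_\xi\times S_\xi^c$ for exactly a quarter of the $\xi$. Hence

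$$\Omega(w):=4\operatorname*{avg}_\xi\|w_{S_\xi\times S_\xi^c}\|_*\ \ge\ \|w\|_*.$$

In this stage, discard the observations of sizes $2$ and $n$. Let $k'=\min(k-1,n-k)$ for the retained sizes and $k'=0$ otherwise, and put

$$D=\frac mn\,\mathbb Ek'\asymp\frac{m\Gamma}{n^2}.$$

Minimize the convex function $\ell(u)+c_0\sqrt D\,\Omega(w(u))$ over $\mathcal U_B$ to additive accuracy $1$. Here $c_0$ is a large constant depending only on $B_0$. Let $\hat w$ be the interaction of the solution.

**Proposition 1.** *If $\Gamma>0$ and $u^\star\in\mathcal U_{B,r}$, then $\mathbb E\|\hat w-w(u^\star)\|^2\lesssim n^4r/(m\Gamma)$. This holds even if $V=0$.*

**Stage 2: the row and column effects.** Use the coordinates $\theta=((\bar k-1)a-b,\ sa)$. Let $\Theta$ be the polytope on which $a$ and $b$ sum to zero and have entries in $[-2B,2B]$, and set $u(\theta)_{xz}=a_x+b_z+\hat w_{xz}$. From all the data compute

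$$\hat M=\frac nm\sum_j\Big(e_{y_j},\ \frac sV(|C_j|-\bar k)\,e_{y_j}\Big)\in\mathbb R^{2n},$$

where $e_y$ is a standard basis vector. This records each item's share of the choices and the slope of that share in the set size. Starting from $\theta^0=0$, iterate

$$\theta^{t+1}=\Pi_\Theta\Big[\theta^t-\gamma\begin{pmatrix}\mathrm{Id}&0\\0&\tau\,\mathrm{Id}\end{pmatrix}(\hat M^t-\hat M)\Big].\tag{3}$$

Here $\Pi_\Theta$ is Euclidean projection, and $\hat M^t$ is the same statistic computed from $m$ fresh observations simulated from $u(\theta^t)$. The numbers $\gamma,\tau\asymp1$ are specified in Appendix B.3. After $O(\log 2m)$ steps, output the projection of $u(\theta^t)$ onto $\mathcal U_B$.

The danger in this stage is that separating $a$ from $b$ amplifies errors when the set sizes barely vary. Lemma 2 in Appendix A shows that an error in $\hat w$ shifts the shares by nearly the same amount at neighboring sizes. Such an error is therefore not amplified, which is why $r$ is absent from the second term of Theorem 2.

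### 3.4 Selecting the Choice Sets

An experimenter may choose each set after seeing the earlier responses. This does not improve on the best exchangeable design.

**Theorem 3.** *Let $3\le K\le n$. The minimax risk over $\mathcal U_{B,r}$, minimized also over all adaptive designs with sets of size at most $K$, is*

$$\asymp\ \min\Big\{B^2n^2,\ \frac{n^3}m\Big(1+\frac rK\Big)\Big\}.$$

*It is attained by an equal mixture of uniform pairs and uniform sets of size $\max(3,\lfloor K/2\rfloor)$.*

See Appendix C for the proof. Larger sets help until their size reaches the rank, and give at most a constant gain after that.

## 4 Examples

Each rate below is capped at $B^2n^2$.

**Pairs and triples.** With equal proportions the minimax risk is $n^3r/m$. The earlier bound is at best of order $n^4/m$, and needs order $n^2$ observations to be finite.

**Triples with a few pairs.** Let a fraction $1/n$ of the sets be pairs. Taking $b=2a$ and $w=0$ in Lemma 1 gives $\lambda_2(\mathbb EL)\lesssim n^{-3}$, so the earlier bound is at best $n^5/m$. The minimax risk is $n^4/m$ at every rank.

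**Triples only.** The model is not identified, as in the photograph experiment of Seshadri et al. (2019). Proposition 1 still recovers the interaction at rate $n^3r/m$.

**Uniformly random subsets.** Take $K=n$ and $B\le B_0/n$. Then $\Gamma\asymp s^2\asymp n^2$ and $V\asymp n$. The interaction is learned at rate $n^2r/m$, but the total risk is $n^4/m$, because the sizes concentrate near $n/2$.

## 5 Conclusion

Low rank replaces $n^2$ by $nr$ in the convergence bound for the CDM under every design. For exchangeable designs the minimax risk is now known at every rank and sample size, and it can be attained efficiently.

Three questions remain. The constants in Theorems 2 and 3 grow exponentially in $B_0$, and we have not optimized them. We do not know whether maximum likelihood is optimal outside the cases of Corollary 1. We also have no matching rate for each individual non-exchangeable design.

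## A Proofs about Exchangeable Designs

We begin with two elementary facts. For $x\ne y$ and $z\notin\{x,y\}$, define

$$\alpha_{xy}=w_{xy}-w_{yx},\qquad\beta_{xy}(z)=w_{xz}-w_{yz}+\frac{\alpha_{xy}}{n-2},\qquad\pi_k=\frac{(k-2)(n-k)}{(n-2)(n-3)}.$$

**Fact 1.** *Let $C\supseteq\{x,y\}$ have size $k$, and let $T=C\setminus\{x,y\}$. Then*

$$f^v_x(C)-f^v_y(C)=g_k(x)-g_k(y)+\frac{n-k}{n-2}\alpha_{xy}+\sum_{z\in T}\beta_{xy}(z).$$

*Moreover $\sum_z\beta_{xy}(z)=0$, and*

$$\sum_{x\ne y}\alpha_{xy}^2=4\|w^-\|^2,\qquad\sum_{x\ne y}\|\beta_{xy}\|^2=2(n-1)\|w\|^2-\frac{4\|w^-\|^2}{n-2}.$$

*Proof.* The part $a_x+b_z$ contributes $g_k(x)+\sum_{z\in C}b_z$ to $f^v_x(C)$. The part $w$ contributes $\alpha_{xy}+\sum_{z\in T}(w_{xz}-w_{yz})$ to the difference. This gives the first identity. Zero row sums give $\sum_{z\ne x,y}(w_{xz}-w_{yz})=-\alpha_{xy}$, so $\beta_{xy}$ is the centered version of $w_{x\cdot}-w_{y\cdot}$. Zero column sums give $\sum_{x\ne y}\sum_{z\ne x,y}(w_{xz}-w_{yz})^2=2(n-1)\|w\|^2$. Centering subtracts $\alpha_{xy}^2/(n-2)$ for each pair, and $\alpha=2w^-$. ∎

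**Fact 2.** *Let $X_2,\dots,X_K$ lie in a normed space, with $\|X_k\|\le1$ and $\|X_{k+1}-X_k\|\le1/k$. If $V>0$, then $\frac sV\|\mathbb E(k-\bar k)X_k\|\le17$.*

*Proof.* For $l\le k$ we have $\|X_k-X_l\|\le4(k-l)/k$: sum the increments if $l\ge k/2$, and use the bound $2$ otherwise. Let $k_0$ be an integer nearest to $\bar k$, so that $|k-k_0|\le2|k-\bar k|$ for all integers $k$. Subtracting $X_{k_0}$ inside the expectation bounds its norm by $8V/k_0$. The norm is also at most $\sqrt V$. Finally, $s\le2k_0+\sqrt V$. ∎

### A.1 Proof of Lemma 1

The variance $\operatorname{Var}_C(v)$ is $(k-1)/(2k)$ times the average of $(f^v_x-f^v_y)^2$ over distinct $x,y\in C$. Given $x,y\in C$, the set $T$ is a uniform sample of $k-2$ of the other $n-2$ items. Hence $\sum_{z\in T}\beta_{xy}(z)$ has mean zero and variance $\pi_k\|\beta_{xy}\|^2$. Also $\sum_{x\ne y}(g_k(x)-g_k(y))\alpha_{xy}=0$, because the rows and columns of $\alpha$ sum to zero. By Fact 1,

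$$Q_k(v)=\frac{k-1}{2kn(n-1)}\Big[2n\|g_k\|^2+\frac{4(n-k)^2}{(n-2)^2}\|w^-\|^2+\pi_k\Big(2(n-1)\|w\|^2-\frac{4\|w^-\|^2}{n-2}\Big)\Big].$$

Substitute $\|w\|^2=\|w^+\|^2+\|w^-\|^2$. The coefficient of $\|w^-\|^2$ in the bracket becomes $2k(n-k)/(n-2)$, and the lemma follows. ∎

### A.2 Shares at Neighboring Sizes

Let $q_k(u)\in\mathbb R^n$ be $n$ times the law of the item chosen from a uniform set of size $k$.

**Lemma 2.** *Let $u,u'\in\mathcal U_{9B}$, and let $g_k$ and $w$ be those of $v=u-u'$. For $2\le k\le K$,*

$$q_k(u)-q_k(u')=W_kg_k+\rho_k,$$

*where $W_k$ is symmetric, $W_k\mathbf 1=0$, the eigenvalues of $W_k$ on $\mathbf 1^\perp$ are $\asymp1$, and $\|\rho_k\|\lesssim\|w\|/\sqrt n$. For $k<K$,*

$$\|W_{k+1}-W_k\|_{\rm op}\lesssim\frac1k,\qquad\|\rho_{k+1}-\rho_k\|\lesssim\frac{\|w\|}{k\sqrt n}.$$

*Proof.* The derivative of $P(x\mid C)$ in direction $v$ is $\sum_{y\in C}P(x\mid C)P(y\mid C)(f^v_x-f^v_y)$. Integrating from $u'$ to $u$ gives

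$$\big(q_k(u)-q_k(u')\big)_x=\frac1{n-1}\sum_{y\ne x}\mathbb E_k\big[G_{xy}(C)\,(f^v_x(C)-f^v_y(C))\big].\tag{4}$$

Here $\mathbb E_k$ averages over the sets of size $k$ that contain $x$ and $y$, and

$$G_{xy}(C)=|C|(|C|-1)\int_0^1P_{u'+tv}(x\mid C)\,P_{u'+tv}(y\mid C)\,dt\asymp1.$$

*Step 1: differences of $G$.* Write $\nabla_zG(C)=G(C\cup z)-G(C)$, and consider only differences in which all sets have size at most $K$. We claim that for $|C|=k$ and distinct $z,z'\notin C$,

$$|\nabla_zG_{xy}(C)|\lesssim k^{-1},\qquad|\nabla_{z'}\nabla_zG_{xy}(C)|\lesssim k^{-2}.\tag{5}$$

It suffices to treat the integrand at one parameter $\tilde u\in\mathcal U_{9B}$, whose utilities we denote by $f$. The entries of $\tilde u$ are $O(1/K)$, so $f_x$ and $f_y$ satisfy (5). The sum $\Sigma(C)=\sum_{i\in C}e^{f_i(C)}\asymp k$ has differences

$$\nabla_z\Sigma=\sum_{i\in C}e^{f_i(C)}(e^{\tilde u_{iz}}-1)+e^{f_z(C)}=O(1),$$

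$$\nabla_{z'}\nabla_z\Sigma=\sum_{i\in C}e^{f_i(C)}(e^{\tilde u_{iz}}-1)(e^{\tilde u_{iz'}}-1)+e^{f_z(C)}(e^{\tilde u_{zz'}}-1)+e^{f_{z'}(C)}(e^{\tilde u_{z'z}}-1)=O(1/k).$$

The first two differences of $1/|C|$ are $O(k^{-2})$ and $O(k^{-3})$. By the product rule, $\Sigma/|C|\asymp1$ satisfies (5). The integrand, including the prefactor, equals

$$(1-1/|C|)\,e^{f_x+f_y}\,(\Sigma/|C|)^{-2}.$$

This is a smooth function, on a compact box, of four quantities that each satisfy (5). A second-order Taylor expansion proves the claim.

*Step 2: the matrix $W_k$.* Insert Fact 1 into (4). The terms in $g_k$ give $W_kg_k$, where $W_k$ is the graph Laplacian with weights $\mathbb E_kG_{xy}/(n-1)$. Comparison with the complete graph bounds its eigenvalues. Adding a uniform new item to $C$ couples $\mathbb E_k$ with $\mathbb E_{k+1}$, so (5) gives

$$|\mathbb E_{k+1}G_{xy}-\mathbb E_kG_{xy}|\lesssim1/k.\tag{6}$$

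This bounds $W_{k+1}-W_k$.

*Step 3: the remainder.* We have $(\rho_k)_x=(n-1)^{-1}\sum_{y\ne x}R_k(x,y)$, where

$$R_k(x,y)=\frac{n-k}{n-2}\,\alpha_{xy}\,\mathbb E_kG_{xy}+\mathbb E_k\Big[G_{xy}\sum_{z\in T}\beta_{xy}(z)\Big].$$

Fix $z_0\notin\{x,y\}$. Since $\beta_{xy}$ sums to zero and $\Pr(z\in T,\,z_0\notin T)=\pi_k$, the second term equals

$$\sum_{z\ne z_0}\beta_{xy}(z)\,\mathbb E_k\big[G_{xy}(1_{z\in T}-1_{z_0\in T})\big]=\pi_k\sum_{z\ne z_0}\beta_{xy}(z)\,d_k(z).$$

For $3\le k\le n-1$, here $d_k(z)=\mathbb E[\nabla_zG_{xy}(S)-\nabla_{z_0}G_{xy}(S)]$, with $S$ uniform among the sets of size $k-1$ that contain $x,y$ and avoid $z,z_0$. Since $\pi_2=\pi_n=0$, we may set $d_2=d_3$ and $d_n=d_{n-1}$ when these are needed.

By (5), and by adding a uniform new item to $S$, we get $|d_k|\lesssim k^{-1}$ and $|d_{k+1}-d_k|\lesssim k^{-2}$. Also $\pi_k\lesssim k/n$ and $|\pi_{k+1}-\pi_k|\lesssim1/n$. Put $\omega_{xy}=|\alpha_{xy}|+\|\beta_{xy}\|/\sqrt n$. With (6) and Cauchy–Schwarz,

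$$|R_k(x,y)|\lesssim\omega_{xy},\qquad|R_{k+1}(x,y)-R_k(x,y)|\lesssim\omega_{xy}/k.$$

Finally, Fact 1 gives

$$\sum_x\Big(\frac1{n-1}\sum_{y\ne x}\omega_{xy}\Big)^2\le\frac1{n-1}\sum_{x\ne y}\omega_{xy}^2\lesssim\frac{\|w\|^2}n.\qquad∎$$

## B Convergence Proofs

Both upper bounds start from one inequality. The results labeled (T1)–(T5) are stated in Appendix D. Let $\epsilon_j$ be independent random signs, let $A=2+4BK$, and define the linear functionals

$$h_j(v)=f^v_{y_j}(C_j)-\mathbb E[f^v_{y_j}(C_j)\mid C_j].$$

Then $mI(v)=\sum_j\mathbb Eh_j(v)^2$. A discarded observation is treated as a choice from a singleton, for which $h_j=0$.

**Lemma 3.** *Let $\mathcal U\subseteq\mathcal U_B$ be compact and contain $u^\star$. Let $\operatorname{pen}$ and $\chi$ be continuous and deterministic, with $\chi\ge0$ and $\chi(0)=0$. Suppose that $\hat u\in\mathcal U$ satisfies $\ell(\hat u)+\operatorname{pen}(\hat u)\le\ell(u^\star)+\operatorname{pen}(u^\star)+1$. Then $\Delta=\hat u-u^\star$ satisfies*

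$$\mathbb E\big[mI(\Delta)+4A(\operatorname{pen}(\hat u)-\operatorname{pen}(u^\star))-3\chi(\Delta)\big]\le4A+3\Psi,$$

*where*

$$\Psi=\mathbb E\sup_{v\in\mathcal U-u^\star}\Big[16A\sum_j\epsilon_jh_j(v)-\sum_jh_j(v)^2-\chi(v)\Big].$$

*Proof.* Write $S=\sum_jh_j$, $H=\sum_jh_j^2$, $\hat H=\mathbb E[H\mid C_1,\dots,C_m]$ and $\bar H=mI$, all as functions of $v\in\mathcal U-u^\star$.

The numbers $f^v_x(C)$ have range at most $R=4BK$. Hence $|h_j|\le R$, and $P_{u^\star+tv}\ge e^{-tR}P_{u^\star}$ for $t\ge0$. The second derivative of $\ell$ along $v$ is a sum of variances, so Taylor's formula gives

$$\ell(u^\star+v)-\ell(u^\star)\ge-S+\hat H\int_0^1(1-t)e^{-tR}\,dt\ge-S+\hat H/A.$$

The last step is the inequality $(2+R)e^{-R}\ge2-R$. The quantity whose expectation we must bound is therefore at most $4A+\sup_v[4AS-4\hat H+\bar H-3\chi]$. Now

$$4AS-4\hat H+\bar H\le\big[4AS-\tfrac14(H+\bar H)\big]+\tfrac14\big[H-2\bar H\big]+2\big[\bar H-2\hat H\big].\tag{7}$$

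Let $\eta>0$, and let $F$ be $16A\eta$-Lipschitz on $[-R,R]$. Introduce an independent copy of the data, and exchange each observation with its copy according to $\epsilon_j$. The sum of $H$ and its copy is unchanged by these exchanges. Jensen's inequality followed by (T3) gives

$$\mathbb E\sup_v\Big[\sum_j\big(F(h_j)-\mathbb EF(h_j)\big)-\eta(H+\bar H)-2\eta\chi\Big]\le2\,\mathbb E\sup_v\Big[\sum_j\epsilon_jF(h_j)-\eta H-\eta\chi\Big]\le2\eta\Psi.$$

With $F(t)=4At$ and $\eta=1/4$, the first bracket of (7), minus $\chi/2$, has expected supremum at most $\Psi/2$. With $F(t)=\pm\frac32t^2$ and $\eta=1/2$, both $H-2\bar H-\chi$ and $\bar H-2H-\chi$ have expected supremum at most $\Psi$. By Jensen's inequality the same holds for $\bar H-2\hat H-\chi$. Add these bounds, using $\frac12+\frac14+2\le3$ and $\Psi,\chi\ge0$. ∎

### B.1 Proof of Theorem 1

Condition on the data. Let $\mathcal H\subseteq\mathbb R^m$ be the set of vectors $(h_j(v))_{j\le m}$, as $v$ ranges over the off-diagonal parts of matrices of rank at most $2r$. It is a symmetric cone, and it is the image of $\mathbb R^p$, $p=4nr$, under a quadratic map. The $h_j$ vanish on constants, so the closure of $\mathcal H$ contains $(h_j(v))_j$ for every $v\in\mathcal U_{B,r}-u^\star$.

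We bound the packing numbers of the unit vectors in $\mathcal H$. Suppose that $N$ of them are pairwise at distance at least $\varepsilon\le2$, and that $\log N>p$. A Gaussian hyperplane through the origin separates a given pair with probability equal to their angle over $\pi$, which is at least $\varepsilon/\pi$. Put

$$q=\lceil2\pi\varepsilon^{-1}\log N\rceil,\qquad\text{so that}\qquad p\le q\le9\varepsilon^{-1}\log N.$$

By a union bound, some $q$ hyperplanes avoid all $N$ points and separate all pairs. The points thus give $N$ distinct sign vectors of $q$ quadratic polynomials on $\mathbb R^p$. By (T1), the number $t=(\log N)/p$ satisfies

$$e^t\le72e\,t/\varepsilon\le200\,e^{t/2}/\varepsilon.$$

Hence $\log N\le2p\log(200/\varepsilon)$. This bound also holds when $\log N\le p$.

Let $\Xi$ be the supremum of $\langle\epsilon,h\rangle$ over unit vectors $h\in\mathcal H$, or zero if there are none. By (T2), $\mathbb E\Xi^2\le c'nr$ for an absolute constant $c'$, whatever the data. Apply Lemma 3 with $\mathcal U=\mathcal U_{B,r}$ and $\operatorname{pen}=\chi=0$. Then

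$$\Psi\le\mathbb E\sup_{t\ge0}(16A\Xi t-t^2)=64A^2\,\mathbb E\Xi^2,$$

which proves the first claim. The second follows because (1) gives $I(v)\ge v^T(\mathbb EL)v/(K\kappa)$. ∎

### B.2 Proof of Proposition 1

If $D<1$, the trivial bound $4B^2n^2\lesssim n^2r/D$ suffices. Assume $D\ge1$. In this subsection $I$ and $h_j$ refer to the retained observations.

**Lemma 4.** *Let $\mathcal W$ be the set of interactions with entries in $[-10B,10B]$. Let $c_1>0$ depend only on $B_0$. If $c_0\ge10^4A\kappa$, then*

$$\mathbb E\sup_{w\in\mathcal W}\Big[16A\sum_j\epsilon_jh_j(w)-c_0\sqrt D\,\|w\|_*-c_1\frac Dn\|w\|^2\Big]\lesssim n.$$

*Proof. Step 1: reduction to independent entries.* For random linear functionals of the interaction, write $X\preceq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all convex $\Phi$. This order is preserved by mixtures and independent sums, and it holds when $X$ is a conditional expectation of $Y$. The supremum in the lemma is a convex function of $\sum_j\epsilon_jh_j$. For one retained observation $(C,y)$ of size $k$, we make three comparisons.

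(i) Let $y'$ be a second independent choice from $C$. Then $\epsilon h\preceq\epsilon(f_y-f_{y'})\preceq2\epsilon f_y$. The first relation is Jensen's inequality. The second holds because $2\epsilon f_y$ and $-2\epsilon f_{y'}$ have the same law.

(ii) The uniform law on $C$ is a mixture that gives weight $1/\kappa$ to $P_{u^\star}(\cdot\mid C)$. Generate a uniform $x\in C$ and a sign $\epsilon'$ by copying $(y,\epsilon)$ with probability $1/\kappa$, and otherwise using the other component and a fresh sign. Then $\mathbb E[\epsilon'f_x\mid C,y,\epsilon]=\epsilon f_y/\kappa$, so $\epsilon f_y\preceq\kappa\epsilon'f_x$.

(iii) The item $x$ is uniform on $\mathcal X$, and $f^w_x(C)=\sum_{z\in C\setminus x}w_{xz}=-\sum_{z\notin C}w_{xz}$. Up to sign, this is a sum of $k'$ entries of row $x$ sampled without replacement. Such a sum is dominated by the sum with replacement (Hoeffding, 1963): it is the conditional expectation of the first $k'$ draws of an i.i.d. sequence, given the set of its first $k'$ distinct indices. Each draw has mean zero, so symmetrization attaches independent signs at the cost of a factor $2$.

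Altogether,

$$\sum_j\epsilon_jh_j(w)\preceq4\kappa\sum_i\epsilon_iw_{x_iz_i}.$$

Given the rows $x_i$, the $z_i$ are independent and uniform on $\mathcal X\setminus x_i$, and the signs are independent. The number $N_x$ of terms in row $x$ is a sum of independent variables in $[0,K]$. It has mean $D$ and variance at most $KD$.

*Step 2: long rows.* Keep the first $\lceil2D\rceil\le3D$ terms of each row. Since $(N_x-2D)_+\le(N_x-D)^2/(4D)$, at most $nK/4$ terms are removed in expectation. Each has size at most $10B$, so together they contribute $\lesssim n$. From now on condition on the rows, and sum only over the kept terms.

*Step 3: light and heavy terms.* Let $\mathcal N=\{\xi\in\mathbb Z^n:\|\xi\|^2\le4n\}$. Then $|\mathcal N|\le\sum_{\xi\in\mathbb Z^n}e^{4n-\|\xi\|^2}\le e^{5n}$. For $\xi,\zeta\in\mathcal N$, call term $i$ *light* if $|\xi_{x_i}\zeta_{z_i}|\le\sqrt D$, and *heavy* otherwise. Define

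$$Y=\max_{\xi,\zeta\in\mathcal N}\frac1{n\sqrt D}\sum_{i\text{ light}}\epsilon_i\xi_{x_i}\zeta_{z_i},\qquad Y'=\max_{\xi,\zeta\in\mathcal N}\#\{i\text{ heavy}\}.$$

For fixed $\xi$ and $\zeta$,

$$\frac1D\sum_i\mathbb E(\xi_{x_i}\zeta_{z_i})^2\le\frac{3\|\xi\|^2\|\zeta\|^2}{n-1}\le64n.$$

Using $e^t\le1+t+t^2$ on $[-1,1]$ and summing over $\mathcal N^2$, we get $\mathbb Ee^{nY}\le e^{74n}$. Hence $\mathbb E(Y-74)_+^2\le2/n^2$. By Markov's inequality, each heavy count is a sum of independent indicators with total mean at most $64n$. So $\mathbb Ee^{Y'}\le e^{10n+64(e-1)n}$, and $\mathbb EY'\le120n$.

*Step 4: all $w$ at once.* By the singular value decomposition, $w_{xz}=n^{-1}\|w\|_*\langle U_x,U'_z\rangle$ for vectors with $\sum_x\|U_x\|^2=\sum_z\|U'_z\|^2=n$. Put $\xi_x=\lceil\|U_x\|\rceil$ and $\zeta_z=\lceil\|U'_z\|\rceil$. Both $\xi$ and $\zeta$ lie in $\mathcal N$.

Apply (T4) to the light terms, with the vectors $U_x/\xi_x$ and $U'_z/\zeta_z$ (read as zero when the denominator vanishes). Changing the signs of entries of $\xi$ and $\zeta$ preserves both $\mathcal N$ and the set of light terms. Therefore

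$$\sum_i\epsilon_iw_{x_iz_i}\le2Y\sqrt D\,\|w\|_*+10BY'.$$

Multiply by $64A\kappa$. The last term contributes $\lesssim n$. The part of $Y$ below $74$ is cancelled by $c_0\sqrt D\,\|w\|_*$. Since $\|w\|_*\le\sqrt n\,\|w\|$, what remains is at most

$$\sup_{t\ge0}\Big[128A\kappa\,(Y-74)_+\sqrt{nD}\;t-c_1\frac Dnt^2\Big]\lesssim n^2(Y-74)_+^2,$$

whose expectation is $\lesssim1$. ∎

We now prove the proposition. By (1) and Lemma 1, there is a constant $c_1\asymp1$ such that every $v$, with $w=w(v)$, satisfies

$$\tfrac16mI(v)\ge c_1mI(v-w)+c_1\frac Dn\|w\|^2.\tag{8}$$

Apply Lemma 3 with

$$\mathcal U=\mathcal U_B,\qquad\operatorname{pen}(u)=c_0\sqrt D\,\Omega(w(u)),\qquad\chi(v)=\operatorname{pen}(v)+\tfrac16mI(v).$$

Split $h_j(v)=h_j(w)+h_j(v-w)$. By (8) and $\Omega\ge\|\cdot\|_*$, the quantity $\Psi$ is at most the expectation in Lemma 4 plus

$$\mathbb E\sup_{v'}\Big[16A\sum_j\epsilon_jh_j(v')-c_1mI(v')\Big],$$

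where $v'$ ranges over a subspace of dimension less than $2n$. The random linear form here has covariance $mI$. Completing the square in an $mI$-orthonormal basis bounds this expectation by $128A^2n/c_1$. Thus $\Psi\lesssim n$.

Each block of $w(u^\star)$ on $S_\xi\times S_\xi^c$ has rank at most $r+2$. Indeed it is a rank-$r$ matrix plus row and column effects, or a limit of such matrices. By (T5),

$$\operatorname{pen}(\hat u)-\operatorname{pen}(u^\star)\ge\operatorname{pen}(\Delta)-8c_0\sqrt{2(r+2)D}\,\|w(\Delta)\|.$$

Since $4A\ge3$, Lemma 3 and (8) give

$$\frac Dn\,\mathbb E\|w(\Delta)\|^2\lesssim n+\sqrt{rD}\,\big(\mathbb E\|w(\Delta)\|^2\big)^{1/2}.$$

Hence $\mathbb E\|w(\Delta)\|^2\lesssim n^2r/D\asymp n^4r/(m\Gamma)$. ∎

### B.3 Proof of the Upper Bound in Theorem 2

The output lies in $\mathcal U_B$, so its squared error is at most $4B^2n^2$. Assume $V,\Gamma>0$, and put $\nu=V/s^2\le1$. Under a parameter $u$, the statistic $\hat M$ has mean

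$$M(u)=\Big(\mathbb Eq_k(u),\ \frac sV\mathbb E(k-\bar k)q_k(u)\Big),$$

and

$$\mathbb E\|\hat M-M(u)\|^2\le\frac{n^2}m\Big(1+\frac1\nu\Big)\le\frac{2n^2}{m\nu}.\tag{9}$$

Let $\theta^\star\in\Theta$ be the coordinates of $u^\star$. Fix $\theta\in\Theta$ and write $\delta=(\delta_0,\delta_1)=\theta-\theta^\star$. Then $u(\theta)\in\mathcal U_{9B}$, and the difference $u(\theta)-u^\star$ has $g_k=\delta_0+(k-\bar k)\delta_1/s$. Lemma 2 and Fact 2 give

$$M(u(\theta))-M(u^\star)=\begin{pmatrix}W&\nu Z\\Z&W'\end{pmatrix}\delta+\rho,\qquad\|\rho\|\lesssim\frac{\|\hat w-w(u^\star)\|}{\sqrt n},$$

where

$$W=\mathbb EW_k,\qquad W'=\frac1V\mathbb E(k-\bar k)^2W_k,\qquad Z=\frac sV\mathbb E(k-\bar k)W_k.$$

These matrices depend on $\theta$ and $\hat w$, but the same two results give uniform bounds for them. There are constants $0<c_2\le c_3$, depending only on $B_0$, such that every $W_k$ has eigenvalues at least $c_2$ on $\mathbf 1^\perp$, and $W$, $W'$, $Z$ have operator norm at most $c_3$. Set

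$$\tau_0=\frac{c_2^2}{4c_3^2},\qquad\tau=\max(\nu,\tau_0),\qquad J=\begin{pmatrix}W&\nu Z\\\tau Z&\tau W'\end{pmatrix}.$$

If $\tau=\nu$, then

$$\delta^TJ\delta=\mathbb E\,g_k^TW_kg_k\ge c_2(\|\delta_0\|^2+\tau\|\delta_1\|^2).$$

If $\tau=\tau_0>\nu$, the cross terms in $\delta^TJ\delta$ have size at most

$$2\tau c_3\|\delta_0\|\|\delta_1\|=c_2\sqrt\tau\,\|\delta_0\|\|\delta_1\|\le\frac{c_2}2(\|\delta_0\|^2+\tau\|\delta_1\|^2).$$

In both cases $\delta^TJ\delta\ge c_4\|\delta\|^2$, with $c_4=c_2\tau_0/2$. Also $\|J\|_{\rm op}\le2c_3$. The step size $\gamma=c_4/(4c_3^2)$ therefore gives $\|\delta-\gamma J\delta\|^2\le(1-\gamma c_4)\|\delta\|^2$.

Projection onto $\Theta$ does not increase the distance to $\theta^\star$. Let $E_t=(\mathbb E\|\theta^t-\theta^\star\|^2)^{1/2}$. By (3), (9), Proposition 1 and Minkowski's inequality,

$$E_{t+1}\le\sqrt{1-\gamma c_4}\;E_t+c_5\Big(\frac{n^3r}{m\Gamma}+\frac{n^2}{m\nu}\Big)^{1/2},$$

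with $c_5\lesssim1$. No independence between $\hat w$ and $\hat M$ is needed. Since $E_0^2\lesssim n$, after $O(\log2m)$ steps we have $E_t^2\lesssim n^3r/(m\Gamma)+n^2/(m\nu)$.

The errors in $a$ and $b$ are at most $\|\delta_1\|$ and $\|\delta_0\|+\|\delta_1\|$. By (2),

$$\mathbb E\|u(\theta^t)-u^\star\|^2\lesssim\mathbb E\|\hat w-w(u^\star)\|^2+nE_t^2\lesssim\frac{n^4r}{m\Gamma}+\frac{n^3s^2}{mV}.$$

The final projection does not increase the error.

For the running time, Stage 1 is a convex program with $O(n^2)$ variables and at most $2n$ nuclear norms. Stage 2 consists of $O(\log2m)$ simulations and convex quadratic programs. Both run in polynomial time. ∎

## C Proofs of the Lower Bounds

We use Assouad's method in the following form.

**Fact 3.** *Let $u^\sigma$, $\sigma\in\{\pm1\}^N$, be parameters such that $\|u^\sigma-u^{\sigma'}\|^2$ is at least $\delta^2$ times the Hamming distance of $\sigma$ and $\sigma'$. Suppose that the Kullback–Leibler divergence between the laws of the data, averaged over ordered pairs of neighbors, is at most $1/2$. Then every estimator has risk at least $N\delta^2/16$ at some $u^\sigma$.*

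*Proof.* Rounding an estimate to the nearest $u^\sigma$ at most quadruples its squared error. By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$. Under a uniform $\sigma$, the rounded estimate therefore has at least $N/4$ wrong coordinates in expectation. ∎

Let $u,u'\in\mathcal U_B$. For any design, adaptive or not, the chain rule, Taylor's formula and (1) give

$$\mathrm{KL}(u,u')\le\frac\kappa2\sum_j\mathbb E_u\operatorname{Var}_{C_j}(u-u').\tag{10}$$

Let $p=\lfloor n/4\rfloor$ and $l=\min\{p,\max(1,\lfloor r/2\rfloor)\}\asymp r$. Choose $2p$ vectors of the form $e_x-e_{x'}$ with disjoint supports, and call the first $p$ of them $\phi_1,\dots,\phi_p$. From the others form $l$ disjoint groups of size $\lfloor p/l\rfloor$, with sums $\psi_1,\dots,\psi_l$. For $\sigma\in\{\pm1\}^{p\times l}$ put

$$M_\sigma=\sum_{i,h}\sigma_{ih}\,\psi_h\phi_i^T.$$

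This matrix has rank at most $l$ and entries in $\{0,\pm1\}$. Its diagonal, row sums and column sums vanish. Throughout, $0<\varepsilon\le B/3$.

### C.1 Proof of the Lower Bound in Theorem 2

*Symmetric interactions.* For $r\ge2$, let $u^\sigma=\varepsilon(M_\sigma+M_\sigma^T)$. For $r=1$, let $t_\sigma=\psi_1+(2\varepsilon/B)\sum_i\sigma_{i1}\phi_i$, and let $u^\sigma$ be the off-diagonal part of $(B/2)t_\sigma t_\sigma^T$ minus its mean. Neither that mean nor the deleted diagonal depends on $\sigma$.

In both cases $u^\sigma\in\mathcal U_{B,r}$, and all differences are symmetric interactions. The separation in Fact 3 holds with $\delta^2=32\varepsilon^2\lfloor p/l\rfloor$, and neighbors are at squared distance at most $2\delta^2$. By (10) and Lemma 1, their divergence is $\lesssim m\Gamma\delta^2/n^3$. We may thus take $\delta^2\asymp\min\{B^2n/r,\ n^3/(m\Gamma)\}$. Since $N=pl\asymp nr$, the risk is

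$$\gtrsim\min\{B^2n^2,\ n^4r/(m\Gamma)\}.$$

*Row and column effects.* For $\sigma\in\{\pm1\}^p$ and a fixed $\eta\in[0,1]$, let

$$b=\varepsilon\sum_i\sigma_i\phi_i,\qquad a=\eta b,\qquad u^\sigma_{xz}=a_x+b_z.$$

This is the limit, as $t\to0$, of the centered version of the rank-one array $(1+ta_x)(1+tb_z)/t$. Its entries have size at most $2B/3$, so it lies in $\mathcal U_{B,1}$.

By (2), the separation holds with $\delta^2=8(n-2)\varepsilon^2$. Put $J_\eta=\mathbb E((k-1)\eta-1)^2$. By (10) and Lemma 1, neighbors have divergence $\lesssim m\varepsilon^2J_\eta/n$. Taking $\varepsilon^2\asymp\min\{B^2,n/(mJ_\eta)\}$ shows that the risk is

$$\gtrsim\min\{B^2n^2,\ n^3/(mJ_\eta)\}.$$

The choices $\eta=0$ and $\eta=1/(\bar k-1)$ give $J_\eta=1$ and $J_\eta=V/(\bar k-1)^2$. Since $s^2/V\le1+4(\bar k-1)^2/V$, the largest of the three lower bounds has the claimed order. ∎

### C.2 Proof of Theorem 3

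The stated design has $\Gamma\asymp nK$ and $V\asymp s^2$, so Theorem 2 gives the upper bound.

For the lower bound, first take $u^\sigma=\varepsilon M_\sigma$, for which $N=pl$ and $N\delta^2\asymp n^2\varepsilon^2$. Flipping $\sigma_{ih}$ changes $f_x(C)$ by $\pm2\varepsilon\,\psi_h(x)\langle\phi_i,\mathbf 1_C\rangle$. For every item $x$ and every set $C$ of size at most $K$,

$$\sum_h\psi_h(x)^2\le1,\qquad\sum_i\langle\phi_i,\mathbf 1_C\rangle^2\le K.$$

By (10), the average divergence between neighbors is $\lesssim m\varepsilon^2K/(nr)$ under every adaptive design. Fact 3 gives risk $\gtrsim\min\{B^2n^2,\ n^3r/(Km)\}$.

Next take the second family of Appendix C.1 with $\eta=0$. Up to a shift common to all $x\in C$, flipping $\sigma_i$ changes $f_x(C)$ by $\pm2\varepsilon\phi_i(x)$. Since $\sum_i\phi_i(x)^2\le1$, the average divergence is $\lesssim m\varepsilon^2/n$. Fact 3 gives risk $\gtrsim\min\{B^2n^2,\ n^3/m\}$. The larger of the two bounds has the claimed order. ∎

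## D Auxiliary Results

The proofs use the following published results.

**(T1)** (Warren, 1968.) If $q\ge p$, then $q$ real polynomials of degree at most $2$ in $p$ variables take at most $(8eq/p)^p$ distinct sign vectors in $\{\pm1\}^q$.

**(T2)** (Dudley's inequality, integrated from its tail form; Vershynin, 2018, Section 8.1.) If a set $\mathcal S$ of unit vectors has $\varepsilon$-packing numbers $N(\varepsilon)$, then for an absolute constant $c$,

$$\Big(\mathbb E\sup_{h\in\mathcal S}\langle\epsilon,h\rangle^2\Big)^{1/2}\le1+c\int_0^2\sqrt{\log N(\varepsilon)}\,d\varepsilon.$$

**(T3)** (Contraction; Meir and Zhang, 2003.) If $F$ is $\Lambda$-Lipschitz on the range of the $h_j$, then for any function $\varphi$ that does not depend on the signs,

$$\mathbb E_\epsilon\sup_v\Big[\sum_j\epsilon_jF(h_j(v))+\varphi(v)\Big]\le\mathbb E_\epsilon\sup_v\Big[\Lambda\sum_j\epsilon_jh_j(v)+\varphi(v)\Big].$$

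**(T4)** (Grothendieck's inequality; Vershynin, 2018, Section 3.5.) For a real matrix $N$ and vectors $U_x,U'_z$ of norm at most one,

$$\sum_{x,z}N_{xz}\langle U_x,U'_z\rangle\le2\max_{\sigma,\sigma'\in\{\pm1\}^n}\sum_{x,z}N_{xz}\sigma_x\sigma'_z.$$

**(T5)** (Recht et al., 2010.) If $X$ has rank at most $r$, then every $\Delta$ splits orthogonally as $\Delta'+\Delta''$, with $\operatorname{rank}\Delta'\le2r$ and $\|X+\Delta''\|_*=\|X\|_*+\|\Delta''\|_*$. Consequently,

$$\|X+\Delta\|_*-\|X\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|.$$
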